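\documentclass{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Quadratic compression for secure state-tracking]{Quadratic Compression and Its Limits in Decentralized Secure State-Tracking of Generic Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Mao and Tabuada track the state of a linear system under sensor attacks by letting the nodes of a network agree on a compressed version of their measurements, which is a sum of local terms. We ask how small the dimension of this sum can be. We consider systems of order $n$ that are observable from each sensor, as almost every system is. Suppose that at most $s$ of $2s+1$ sensors are attacked, with $2\le s\le n$. Then every linear compression needs dimension $(2s+1)n$, the size of the raw data. We construct a quadratic compression of dimension $O(n\log s)$. We also prove that dimension $\Omega(n\log s)$ is necessary whenever the local terms are continuously differentiable on some common ball. Both bounds extend to any larger number of sensors, and they still match up to a constant factor when $s\le n$. The state is recovered from the exact quadratic compression with polynomially many operations on real numbers, and it is stably determined by inexact data.
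\end{abstract}

\maketitle

\section{Introduction}

In the Decentralized Secure State-Tracking (DSST) problem, each of $p$ nodes measures an output of a linear system of order $n$. An adversary controls the sensors of at most $s$ nodes, and every node must estimate the state by talking to its neighbors. Mao and Tabuada~\cite{MT} solve this problem in two steps. The nodes first use average consensus to compute a sum of local terms, called the compressed measurements. Each node then decodes the state from this sum.

The dimension of the sum governs how much each node stores and transmits, so it is natural to ask how small it can be. The local terms in~\cite{MT} are linear in the measurements. Average consensus, however, adds nonlinear terms just as well. In this paper we show that quadratic terms can reduce the dependence on $s$ from linear to logarithmic, and that no smooth terms can remove the logarithm.

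\subsection{Related Work}
A central estimator can reconstruct the state under $s$ attacks exactly when the system stays observable after any $2s$ sensors are removed~\cite{FTD,CWH,ST}. The compression in~\cite{MT} is $(D\otimes I_n)Y$, where $Y$ collects $n$ samples from each sensor and $D\in\mathbb{R}^{v\times p}$. That work characterizes the admissible matrices $D$ and notes that $v$ should be small. It does not consider other compressions. The observers in~\cite{MS,LKS} belong to a different family, in which nodes repeatedly apply nonlinear operations to the estimates of their neighbors. Interaction is also used against lying workers in gradient coding~\cite{HMYB}. Our lower bounds concern a single sum and do not apply to such interactive schemes.

Representing a function through a sum of local features is studied in machine learning. Wagstaff et al.~\cite{WFEPO} show that computing the maximum of $p$ arbitrary scalars in this way, with one continuous feature map, requires dimension $p$. Our inputs are vectors, most of which are promised to coincide, and the feature maps may differ between nodes. The closest analogue we know is discrete: the majority among $p$ strings of $n$ bits is determined by one counter per position, that is, by about $n\log_2p$ bits~\cite{CM}. For real vectors, treating each coordinate separately costs at least $(s+1)n$ dimensions, by the case $n=1$ of our lower bound. We know of no earlier nonlinear construction or lower bound for the problem studied here.

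Several of our tools are classical. Bounding the dimension of smooth messages by ranks of derivatives goes back to Abelson~\cite{Ab}. The link between moments and sign changes belongs to the theory of Chebyshev systems~\cite{KS}, and it also underlies the recovery of nonnegative sparse vectors~\cite{DT}. Our decoder uses Sudan's interpolation step~\cite{Su}, Hermite's method of counting points by the signature of a Hankel form~\cite{BPR}, and Prony's method.

\subsection{Our Approach and Contributions}
We assume that the system is observable from each sensor, which holds for almost every system. Each node then has a local estimate of the state, but cannot tell whether to trust it. Let $d=p-2s\ge1$. Our contributions are the following.
\begin{enumerate}
\item For $d\le n$ we construct a quadratic compression whose dimension is $O(n\log(2+s/d))$ when $s\le n$. We give a decoder for exact data that uses polynomially many operations, and an error bound for inexact data.
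\item We prove that every compression whose local terms are continuously differentiable on a common ball has dimension at least $n+\sum_{a=0}^{s-1}\lceil n/(a+d)\rceil$.
\end{enumerate}
As a baseline, we compute the exact optimum over linear compressions by a Singleton-type argument. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Compression & $1\le d\le n$ & $d=1$\\ \hline
$(D\otimes I_n)Y$, as in~\cite{MT} & at least $(2s+1)n$ & $(2s+1)n$\\ \hline
Best linear & $n+2s\lceil n/d\rceil$ & $(2s+1)n$\\ \hline
Our quadratic & $O(n\log(2+s/d))$ & $O(n\log s)$\\ \hline
Any $C^1$ on a common ball & $\Omega(n\log(2+s/d))$ & $\Omega(n\log s)$\\ \hline
\end{tabular}
\vspace{1mm}
\caption{Dimension of the compressed measurements for systems observable from each sensor, with $2\le s\le n$.}
\label{tab}
\end{table}

The results have three limitations besides the observability assumption. For $s>n$ our bounds are in general only within a factor $O(\log 2n)$ of each other. The constants are large, so the main construction overtakes linear compression only when $s$ is in the hundreds; Section~\ref{sec:idea} and Remark~\ref{rem:small} give simpler constructions for small $s$. Finally, the constant in the error bound comes from compactness, and we do not estimate it.

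\subsection{Paper Organization}
Section~\ref{sec:prelim} fixes notation and proves two lemmas on signs. Section~\ref{sec:form} states the problem and the main theorem. Section~\ref{sec:limits} contains the lower bounds and Section~\ref{sec:design} the construction. Decoding and tracking are treated in Section~\ref{sec:solve}, and Section~\ref{sec:end} lists open questions.

\section{Preliminaries and Notations}
\label{sec:prelim}

\subsection{Basic Notions}
We write $P=\{1,\dots,p\}$. The range of a matrix $F$ is $\mathcal{R}(F)$, the Jacobian of a map $\phi$ is $\partial\phi$, and all norms are Euclidean. We identify $x\in\mathbb{R}^n$ with the polynomial of degree less than $n$ that has $x$ as its coefficient vector, and write $x(\tau)$ for its value at $\tau$.

Given an integer $k\ge1$, we set $N=pk$ and split $\{1,\dots,N\}$ into the \emph{blocks} $J_i=\{(i-1)k+1,\dots,ik\}$, $i\in P$. For $S\subseteq P$ let $J_S=\bigcup_{i\in S}J_i$. To a tuple $z=(z_1,\dots,z_p)$ of vectors in $\mathbb{R}^n$ we attach two sequences on $\{1,\dots,N\}$:
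\begin{equation}
\label{eq:u}
u(\tau)=z_i(\tau),\qquad u_+(\tau)=z_i(\tau+1),\qquad \tau\in J_i .
\end{equation}
Thus $u_+(\tau)=u(\tau+1)$ unless $\tau$ is the last point of a block. The sequences attached to a tuple $z'$ are denoted by $u'$ and $u_+'$. Products of sequences are pointwise.

\subsection{Sign Related Notions}
For a real sequence $g$ on $\{1,\dots,N\}$, the vector of its first $r$ moments is
\[
\mu_r(g)=\Big(\sum_{\tau=1}^N\tau^jg(\tau)\Big)_{j=0}^{r-1}\in\mathbb{R}^r .
\]
We write $g\in\Sigma_r$ if $\{1,\dots,N\}$ can be split into at most $r$ intervals such that on each of them $g$ is everywhere nonnegative or everywhere nonpositive. The first lemma is standard~\cite{KS}.

\begin{lemma}
\label{lem:sign}
There is a constant $c=c(N,r)$ such that $\|g\|\le c\|\mu_r(g)\|$ for all $g\in\Sigma_r$. In particular, $g\in\Sigma_r$ and $\mu_r(g)=0$ imply $g=0$.
\end{lemma}

\begin{proof}
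Assign to each interval a sign that $g$ weakly has on it. Placing a root at the half-integer between any two adjacent intervals of opposite sign gives a polynomial $q$ of degree less than $r$ with no integer roots and with $qg\ge0$. If $\mu_r(g)=0$, then $\sum_\tau q(\tau)g(\tau)=0$, and so $g=0$. The inequality follows by compactness, since $\Sigma_r$ is a closed cone.
\end{proof}

\begin{lemma}
\label{lem:chain}
Let $\delta\in\mathbb{R}^n$ be nonzero and let $X\subseteq\{1,\dots,N\}$. If a sequence $g$ satisfies
\begin{equation}
\label{eq:chain}
g(\tau)\,\delta(\tau+1)=g(\tau+1)\,\delta(\tau)\qquad\text{for all }\tau\in\{1,\dots,N-1\}\setminus X,
\end{equation}
then $g\in\Sigma_{|X|+2n}$.
\end{lemma}

\begin{proof}
Cut between $\tau$ and $\tau+1$ whenever $\tau\in X$ or $\delta(\tau)\delta(\tau+1)\le0$. In the second case $[\tau,\tau+1]$ contains a root of $\delta$, so this case occurs at most $2(n-1)$ times. Where there is no cut, $g(\tau+1)$ is a positive multiple of $g(\tau)$.
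\end{proof}

\section{Problem Formulation and Key Idea}
\label{sec:form}

\subsection{System Model}
We use the model of~\cite{MT}:
\begin{equation}
\label{eq:sys}
x[t+1]=Ax[t],\qquad y_i[t]=C_ix[t]+e_i[t],\qquad i\in P .
\end{equation}
Here $x[t]\in\mathbb{R}^n$ is the state, $y_i[t]\in\mathbb{R}$ is the output read by node $i$, and $e_i[t]$ is the attack on that output. The window $Y_i[t]=(y_i[t],\dots,y_i[t+n-1])^T$ equals $\mathcal{O}_ix[t]$ when node $i$ is not attacked, where $\mathcal{O}_i\in\mathbb{R}^{n\times n}$ is the observability matrix of $(A,C_i)$. The vector $Y$ stacks the $p$ windows.

\subsection{Assumptions}

\begin{assumption}
\label{as:attack}
The signals $e_i$ vanish outside a fixed unknown set of at most $s\ge1$ nodes and are arbitrary on that set. All nodes know the model and follow their algorithms.
\end{assumption}

\begin{assumption}
\label{as:obs}
Every pair $(A,C_i)$ is observable, and $d=p-2s\ge1$.
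\end{assumption}

Assumption~\ref{as:attack} is taken from~\cite{MT}. The first part of Assumption~\ref{as:obs} is ours. It holds for almost every $(A,C_1,\dots,C_p)$, because $\prod_i\det\mathcal{O}_i$ is a nonzero polynomial in the entries. Given this part, $d\ge1$ is the usual condition that observability survives the removal of $2s$ sensors.

Fix a time $t$, and write $x=x[t]$ and $z_i=\mathcal{O}_i^{-1}Y_i[t]$. Then $z_i=x$ at an attack-free node. At an attacked node $z_i$ can be any vector. This remains true under the local sanity check of~\cite{MT}, since the adversary can report the output of a trajectory that starts at $z_i$. We say that a tuple $z$ is \emph{consistent with} $x$ if $z_i=x$ for all but at most $s$ indices.

\subsection{The Secure Compression Problem}

\begin{definition}[Secure compression]
A compression of dimension $m$ is a map
\[
\Phi(z)=\sum_{i=1}^p\phi_i(z_i),\qquad \phi_i:\mathbb{R}^n\to\mathbb{R}^m .
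\]
It is secure if $\Phi(z)=\Phi(z')$ implies $x=x'$ whenever $z$ is consistent with $x$ and $z'$ is consistent with $x'$. It is linear if every $\phi_i$ is linear, and quadratic if every $\phi_i$ is a polynomial map of degree at most two. It is regular if there is an open ball on which all the $\phi_i$ are continuously differentiable.
\end{definition}

Security means that the state can be decoded from one value of the sum, as in the second step of~\cite{MT}. The compression $(D\otimes I_n)Y$ is linear and has dimension $vn$. Its local terms are $\phi_i(z_i)=(D^{(i)}\otimes\mathcal{O}_i)z_i$, where $D^{(i)}$ is the $i$-th column of $D$. Regular compressions include those built from finitely many polynomials, thresholds and saturations. Some such restriction is needed, since otherwise the nodes could write all their data into disjoint digits of a single real number.

We can now state the main result. Its three parts are proved in Sections~\ref{sec:lin}, \ref{sec:reg} and~\ref{sec:design}.

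\begin{theorem}
\label{thm:main}
Let system~\eqref{eq:sys} satisfy Assumptions~\ref{as:attack} and~\ref{as:obs}.
\begin{enumerate}
\item[(a)] The least dimension of a secure linear compression is $n+2s\lceil n/d\rceil$. A secure compression of the form $(D\otimes I_n)Y$ has dimension at least $(2s+1)n$.
\item[(b)] Every secure regular compression has dimension at least
\[
n+\sum_{a=0}^{s-1}\Big\lceil\frac{n}{a+d}\Big\rceil .
\]
\item[(c)] If $d\le n$, there is a secure quadratic compression of dimension at most
\[
(L+1)(15p+35n)+p+6n,\qquad\text{where}\quad L=\Big\lceil\frac{\log(\min\{n,p\}/d)}{\log(2+\lfloor p/n\rfloor)}\Big\rceil .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:order}
Under the same assumptions, let $m^*$ be the least dimension of a secure regular compression. If $s\le n$, then
\[
m^*=\Theta\big(n\log(2+s/d)\big)
\]
with absolute constants. If $s\ge n^{1+\gamma}$ with $\gamma>0$, then $m^*=\Theta(s)$ with constants depending only on $\gamma$. In all cases $n+s\le m^*=O((n+s)\log 2n)$.
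\end{corollary}

\begin{proof}
Part (b) gives $m^*\ge n+\max\{s,\,n\ln(1+s/d)\}$. If $d>n$, part (a) gives $m^*\le n+2s$, and all the claims follow. Let $d\le n$, so that $p\le 2s+n$, and apply part (c). We always have $L\le\lceil\log_2n\rceil$. If $s\le n$, then $p\le3n$ and $L\le\lceil\log_2(1+2s/d)\rceil$. If $s\ge n^{1+\gamma}$, then $2+\lfloor p/n\rfloor\ge n^\gamma$ and $L\le\lceil1/\gamma\rceil$.
\end{proof}

\subsection{Key Idea}
\label{sec:idea}
Squares already help when $p=3$ and $s=1$. Let $(c_1,c_2,c_3)=(1,2,-3)$, and consider the sums $\sum_iz_i$, $\sum_ic_iz_i$ and $\sum_i\|z_i\|^2$. If node $j$ reports $x+e$, then
\[
\sum_ic_iz_i=c_je,\qquad \sum_i\|z_i\|^2-\frac13\Big\|\sum_iz_i\Big\|^2=\frac23\|e\|^2 .
\]
For $e\ne0$ these equations reveal $|c_j|$, and hence $j$, $e$ and $x$. The dimension is $2n+1$. By Theorem~\ref{thm:main}, a linear compression needs $3n$ and a regular one needs at least $2n$.

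In general we must separate two explanations of the same sum: a state $x$ with attacked set $K$, and a state $x'$ with attacked set $K'$. There are three kinds of nodes.

A node in $K\cap K'$ is free in both explanations, and we must pay for all the data it contributes. If there are $a$ such nodes, however, then at least $a+d$ nodes are attack-free in both explanations. It is then enough for each node to contribute about $n/(a+d)$ values, so the nodes in $K\cap K'$ cost $O(n)$ in total. Since $a$ is unknown, we keep one sum for each scale of $a+d$. This is the source of the logarithm, in the lower bound as well as in the construction.

The remaining nodes lie in exactly one of $K$ and $K'$. A linear compression pays in full for them too. We use a square that vanishes on the line through $x$ and $x'$. The difference of its values in the two explanations has a known sign at each such node, and a few moments force this difference to be zero.

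\section{Limits of Compression}
\label{sec:limits}

\subsection{Linear Compressions}
\label{sec:lin}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\phi_i(z_i)=F_iz_i$ define a secure compression. Let $S\subseteq P$ have $2s$ elements, and put $V=\sum_{i\in S}\mathcal{R}(F_i)$. We claim that
\begin{equation}
\label{eq:lin}
\sum_{i\notin S}F_i\,x\in V\quad\Longrightarrow\quad x=0 .
\end{equation}
Indeed, the premise gives $\sum_{i\in P}F_ix=\sum_{i\in S}F_i\xi_i$ for some vectors $\xi_i$. Split $S$ into halves $K$ and $K'$. Let $z_i=x-\xi_i$ on $K$ and $z_i=x$ elsewhere. Let $z_i'=\xi_i$ on $K'$ and $z_i'=0$ elsewhere. Then $\Phi(z)=\Phi(z')$, so $x=0$.

Now build $S$ in $2s$ steps, each time adding a node that increases the dimension of the sum of the ranges the most. Let $r$ be the largest increase that one of the $d$ remaining nodes could produce afterwards. By~\eqref{eq:lin} we have $dr\ge n$ and $m\ge\dim V+n$. Each of the $2s$ steps increased the dimension by at least $r$. Hence $m\ge n+2s\lceil n/d\rceil$.

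For $(D\otimes I_n)Y$ we have $\mathcal{R}(F_i)=\mathcal{R}(D^{(i)})\otimes\mathbb{R}^n$. If $v\le2s$, choose $S$ so that the columns it indexes span $\mathcal{R}(D)$. Then $V$ contains every $\mathcal{R}(F_i)$, which contradicts~\eqref{eq:lin}. So $v\ge2s+1$.

To attain the linear bound, take $k=\lceil n/d\rceil$ in~\eqref{eq:u}. For $|S|=2s$, let $\mathcal{U}_S$ be the space of sequences that agree outside $J_S$ with a polynomial of degree less than $n$. Its dimension is at most $n+2sk$, so a generic matrix $G$ with $n+2sk$ rows is injective on every $\mathcal{U}_S$. Put $\Phi(z)=Gu$. If $z$ and $z'$ are consistent with $x$ and $x'$, then for some $S$ the sequence $u-u'$ agrees with $x-x'$ outside $J_S$. Thus $\Phi(z)=\Phi(z')$ gives $u=u'$. The polynomial $x-x'$ then has $dk\ge n$ roots and is zero.
\end{proof}

\subsection{Regular Compressions}
\label{sec:reg}
The preceding proof moved an attack from one explanation to the other, which requires linearity. The following substitute holds for every compression.

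\begin{lemma}
\label{lem:mimic}
Let $\Phi$ be secure and let $0\le a\le s$. Let $T,B\subseteq P$ be disjoint, with $|T|=a$ and $|B|=a+d$. For $\xi=(\xi_i)_{i\in T}$ define
\[
\Psi(\xi,x)=\sum_{i\in T}\phi_i(\xi_i)+\sum_{i\in B}\phi_i(x).
\]
Then $\Psi(\xi,x)=\Psi(\xi',x')$ implies $x=x'$.
\end{lemma}

\begin{proof}
Split the other $2(s-a)$ nodes into halves $K_1$ and $K_2$. Let both $z$ and $z'$ equal $x'$ on $K_1$ and $x$ on $K_2$. Let $z$ equal $\xi$ on $T$ and $x$ on $B$, and let $z'$ equal $\xi'$ on $T$ and $x'$ on $B$. Then $z$ differs from $x$ only on $T\cup K_1$, and $z'$ differs from $x'$ only on $T\cup K_2$. Both sets have $s$ elements, and $\Phi(z)=\Phi(z')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let all the $\phi_i$ be continuously differentiable on the open ball $U$. For distinct nodes $i_1,\dots,i_s$ and points $\xi_1,\dots,\xi_s\in U$, consider the subspaces
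\[
V_a=\sum_{j=1}^a\mathcal{R}\big(\partial\phi_{i_j}(\xi_j)\big),\qquad 0\le a\le s .
\]
Choose the nodes and points so that $(\dim V_1,\dots,\dim V_s)$ is lexicographically largest. Call this vector $(\rho_1,\dots,\rho_s)$, put $\rho_0=0$, and renumber the nodes so that $i_j=j$.

A small perturbation of the points cannot decrease any $\dim V_a$. By maximality, it therefore changes none of them. So there are open balls $U_1,\dots,U_s\subseteq U$ such that $\dim V_a=\rho_a$ for all $a$ whenever $\xi_j\in U_j$ for all $j$. For such points, maximality also gives
\begin{equation}
\label{eq:greedy}
\dim\big(V_a+\mathcal{R}(\partial\phi_i(x))\big)\le\rho_{a+1}\qquad\text{for all }a<s,\ i>a,\ x\in U .
\end{equation}

Fix $a\in\{0,\dots,s\}$. Apply Lemma~\ref{lem:mimic} with $T=\{1,\dots,a\}$ and $B=\{a+1,\dots,2a+d\}$, and restrict $\Psi$ to $U_1\times\dots\times U_a\times U$. Take a point $(\xi,x)$ of this domain where the rank of $\partial\Psi$ is largest. The rank is constant near this point. By the constant rank theorem, every vector in $\ker\partial\Psi(\xi,x)$ is the velocity of a curve on which $\Psi$ is constant. By Lemma~\ref{lem:mimic}, the last argument of $\Psi$ is constant on that curve. Hence every vector in the kernel has zero $x$-component, which means that
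\begin{equation}
\label{eq:full}
\dim\Big(V_a+\mathcal{R}\Big(\sum_{i\in B}\partial\phi_i(x)\Big)\Big)=\rho_a+n .
\end{equation}

For $a<s$, inequality~\eqref{eq:greedy} bounds the left side of~\eqref{eq:full} by $\rho_a+(a+d)(\rho_{a+1}-\rho_a)$. Therefore $\rho_{a+1}-\rho_a\ge\lceil n/(a+d)\rceil$. For $a=s$, equation~\eqref{eq:full} gives $m\ge\rho_s+n$. Adding these inequalities proves the bound.
\end{proof}

\section{Design of a Quadratic Compression}
\label{sec:design}
In this section and the next we assume $d\le n$. With $L$ as in Theorem~\ref{thm:main}, set
\[
h=p+2n,\qquad M=p+2h+3n=3p+7n,\qquad \theta=\lfloor h/n\rfloor=2+\lfloor p/n\rfloor .
\]
The integers $k_l=\lceil n/p\rceil\theta^l$, for $0\le l\le L$, are called the \emph{levels}.

\begin{definition}[The quadratic compression]
\label{def:Phi}
For each level $k$, form the sequences~\eqref{eq:u} and include in $\Phi(z)$ the five vectors
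\begin{equation}
\label{eq:five}
\mu_M(u),\quad\mu_M(u_+),\quad\mu_M(u^2),\quad\mu_M(uu_+),\quad\mu_M(u_+^2).
\end{equation}
Include also the whole sequence $u$ formed with $k=\lceil6n/p\rceil$.
\end{definition}

Each entry of $\Phi(z)$ is a sum over the nodes of polynomials of degree at most two in $z_i$. The dimension is at most $5M(L+1)+6n+p$, as claimed in Theorem~\ref{thm:main}(c). The last part of $\Phi$ is used only to speed up decoding. We prepare the proof of security with two lemmas.

\begin{lemma}
\label{lem:level}
For every integer $b$ with $d\le b\le p$ there is a level $k$ with $n\le bk\le h$.
\end{lemma}

\begin{proof}
We have $bk_L\ge d\theta^L\lceil n/p\rceil\ge\min\{n,p\}\lceil n/p\rceil\ge n$. Let $l$ be the smallest index with $bk_l\ge n$. If $l=0$, then $bk_l\le p\lceil n/p\rceil<n+p\le h$. Otherwise $bk_l=\theta bk_{l-1}<\theta n\le h$.
\end{proof}

Fix a level and two distinct vectors $x,x'$, and put $\delta=x-x'$. To a tuple $z$ we attach the sequence
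\begin{equation}
\label{eq:w}
w(\tau)=\big(u(\tau)-x(\tau)\big)\,\delta(\tau+1)-\big(u_+(\tau)-x(\tau+1)\big)\,\delta(\tau).
\end{equation}
On the block $J_i$, this is the discrete Wronskian of $z_i-x$ and $\delta$.

\begin{lemma}
\label{lem:w}
If $z_i\in\{x,x'\}$, then $w$ vanishes on $J_i$. Moreover, $\mu_{p+2h}(w^2)$ can be computed from $x$, $x'$ and $\Phi(z)$.
\end{lemma}

\begin{proof}
If $z_i\in\{x,x'\}$, then $z_i-x$ is $0$ or $-\delta$, and~\eqref{eq:w} vanishes on $J_i$. Next, write $w=\delta(\tau+1)u-\delta(\tau)u_+-f(\tau)$, where $f$ is a known polynomial of degree at most $2n-2$. Then $w^2-f^2$ is a combination of the five sequences in~\eqref{eq:five}, and its coefficients are known polynomials of degree less than $3n$. The second claim follows because $M=p+2h+3n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Suppose that $\Phi(z)=\Phi(z')$, that $z_i=x$ for $i\notin K$, and that $z_i'=x'$ for $i\notin K'$, where $|K|,|K'|\le s$. Assume for a contradiction that $\delta=x-x'\ne0$. Let $T=K\cap K'$ and $B=P\setminus(K\cup K')$. Then
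\[
|B|=p-|K|-|K'|+|T|\ge d+|T| .
\]
Lemma~\ref{lem:level} with $b=|B|$ gives a level $k$ at which
\begin{equation}
\label{eq:sizes}
|J_B|\ge n\qquad\text{and}\qquad|J_T|\le h .
\end{equation}
Let $w$ and $w'$ be the sequences~\eqref{eq:w} attached to $z$ and $z'$ at this level, both formed with the same $x$ and $\delta$.

By Lemma~\ref{lem:w}, the sequence $w^2-w'^2$ is nonnegative on $J_i$ for $i\notin K'$ and nonpositive on $J_i$ for $i\notin K$. It thus has one sign on each block outside $J_T$. Treating each point of $J_T$ as an interval, we get $w^2-w'^2\in\Sigma_{p+h}$. Its first $p+2h$ moments vanish, again by Lemma~\ref{lem:w}. Lemma~\ref{lem:sign} now gives $w^2=w'^2$. On each block outside $J_T$ one of $w$ and $w'$ is zero, so both are.

Subtracting the equations $w=0$ and $w'=0$ shows that $g=u-u'$ satisfies~\eqref{eq:chain} with
\begin{equation}
\label{eq:X}
X=J_T\cup\{k,2k,\dots,pk\}.
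\end{equation}
By Lemma~\ref{lem:chain}, $g\in\Sigma_{p+h+2n}\subseteq\Sigma_M$. Since $\mu_M(g)=0$, Lemma~\ref{lem:sign} gives $g=0$. But $g=\delta$ on $J_B$. So $\delta$ has at least $n$ roots, a contradiction.
\end{proof}

\begin{remark}
\label{rem:small}
For $n=1$, the power sums of orders $1,\dots,s+2$ form a secure compression, which is within one of the bound in Theorem~\ref{thm:main}(b). Applied to each coordinate, they give dimension $(s+2)n$ for any $n$. This is less than $(2s+1)n$ for every $s\ge2$.

To prove security, let $z$ and $z'$ be consistent with $x$ and $x'$, where $x<x'$, and let them have equal power sums. The step function $F(\xi)=|\{i:z_i\le\xi\}|-|\{i:z_i'\le\xi\}|$ has compact support and satisfies $\int\xi^jF(\xi)\,d\xi=0$ for $0\le j\le s+1$. It is at least $d$ on $[x,x')$. Suppose it changes sign $a$ times before this interval and $a'$ times after it. Since $F$ is integer-valued, its jumps outside $[x,x']$ have total size at least $(2a-1)+(2a'-1)$. These jumps come from at most $2s$ attacked entries, so $a+a'\le s+1$. Hence some nonzero polynomial $q$ of degree at most $s+1$ satisfies $qF\ge0$, which contradicts $\int qF=0$.
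\end{remark}

\section{Solving the DSST Problem}
\label{sec:solve}
Throughout this section, $\Phi$ is the compression of Definition~\ref{def:Phi}.

\subsection{Reconstructing the State from the Exact Compression}
The proof of security used the attacked sets, which a decoder does not know. The next lemma lets us avoid searching over them.

\begin{lemma}
\label{lem:inertia}
Let a sequence $g$ be positive at $\sigma_+$ points and negative at $\sigma_-$ points. Let the Hankel matrix $H=\big(\sum_\tau g(\tau)\tau^{i+j}\big)_{i,j=0}^{h-1}$ have $\iota_+$ positive and $\iota_-$ negative eigenvalues. Then
\[
\min\{\sigma_\pm,\,h-\sigma_\mp\}\le\iota_\pm\le\sigma_\pm .
\]
If $\sigma_++\sigma_-<h$, the support of $g$ is the set of common roots of the polynomials in $\ker H$.
\end{lemma}

\begin{proof}
The matrix $H$ represents the form $f\mapsto\sum_\tau g(\tau)f(\tau)^2$ on polynomials of degree less than $h$. The form is nonpositive on the polynomials that vanish wherever $g>0$, so $\iota_+\le\sigma_+$. It is positive definite on the polynomials $f_0(\tau)\prod_{g(\tau_0)<0}(\tau-\tau_0)$ with $\deg f_0<\min\{\sigma_+,h-\sigma_-\}$, which gives the lower bound on $\iota_+$. For $\iota_-$, replace $g$ by $-g$.

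For the last claim, write $H=V^T\Lambda V$, where $V$ evaluates a polynomial on the support of $g$ and $\Lambda$ is diagonal and invertible. The matrix $V$ has full row rank, so $\ker H=\ker V$. This kernel contains $\prod_{g(\tau_0)\ne0}(\tau-\tau_0)$.
\end{proof}

\begin{theorem}
\label{thm:decode}
If $z$ is consistent with some state, then this state can be computed from $\Phi(z)$ with one square root and a number of arithmetic operations and comparisons that is polynomial in $n$ and $p$.
\end{theorem}

\begin{proof}
We first reduce to two candidates by the method of~\cite{Su}. Let $u$ be the sequence in the last part of $\Phi(z)$. Its length is $N\ge6n$. Find polynomials $Q_0,Q_1,Q_2$, not all zero, with $\deg Q_j\le\lfloor N/2\rfloor-j(n-1)$ and
\[
Q_0(\tau)+Q_1(\tau)u(\tau)+Q_2(\tau)u(\tau)^2=0,\qquad\tau=1,\dots,N .
\]
They exist because this linear system has $3(\lfloor N/2\rfloor+1)-3(n-1)>N$ unknowns. The true state $x_\ast$ agrees with $u$ at more than $N/2$ points. Hence $Q_0+Q_1x_\ast+Q_2x_\ast^2$, which has degree at most $N/2$, is the zero polynomial. If $Q_2=0$, then $Q_1\neq0$ and $x_\ast=-Q_0/Q_1$. Otherwise $Q_1^2-4Q_0Q_2=(2Q_2x_\ast+Q_1)^2$. We extract the square root of this polynomial coefficient by coefficient, starting from the leading one. This leaves at most two candidates in $\mathbb{R}^n$, and one of them is $x_\ast$.

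Suppose there are two candidates $x\ne x'$, and put $\delta=x-x'$. We maintain a set $S$ of nodes known to satisfy $z_i\ne x$ and a set $S'$ of nodes known to satisfy $z_i\ne x'$. Both start empty. We repeat the following three steps.

\emph{Step 1.} If $|S|>s$, return $x'$. If $|S'|>s$, return $x$. Otherwise $b=p-|S\cup S'|\ge d$, and we choose a level $k$ with $n\le bk\le h$. Put
\[
\nu_-=(s-|S|)k,\qquad\nu_+=(s-|S'\setminus S|)k,\qquad\text{so that}\quad\nu_-+\nu_+=(b-d)k<h .
\]

\emph{Step 2.} Take a polynomial $q$ of degree less than $p$ that is positive on $J_S$ and negative on the other blocks. Let $g=qw^2$, with $w$ as in~\eqref{eq:w}. By Lemma~\ref{lem:w} we can compute the matrix $H$ of Lemma~\ref{lem:inertia}, and symmetric elimination gives $\iota_+$ and $\iota_-$.

Let $K=\{i:z_i\ne x_\ast\}$, so that $g$ vanishes outside $J_K$. If $x_\ast=x$, then $S\subseteq K$ and $g$ is negative only on $J_{K\setminus S}$, so $\sigma_-\le\nu_-$. If $x_\ast=x'$, then $S'\subseteq K$ and $g$ is positive only on $J_{K\cap S}$, so $\sigma_+\le\nu_+$. We may therefore return $x'$ if $\iota_->\nu_-$, and return $x$ if $\iota_+>\nu_+$.

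\emph{Step 3.} Now $\iota_-\le\nu_-$ and $\iota_+\le\nu_+$. If $x_\ast=x$, then $h-\sigma_-\ge h-\nu_->\nu_+\ge\iota_+$, and Lemma~\ref{lem:inertia} forces $\sigma_+\le\nu_+$. The case $x_\ast=x'$ is symmetric. In both cases $\sigma_++\sigma_-<h$, so we can read the support of $w$ from $\ker H$.

Let $X$ be this support together with $k,2k,\dots,pk$. The sequence $u-x$ satisfies the linear equations~\eqref{eq:chain}, and $\mu_M(u-x)$ is known. These linear conditions determine $u$: the difference of two solutions lies in $\Sigma_M$ by Lemma~\ref{lem:chain} and vanishes by Lemma~\ref{lem:sign}. Solve for $u$. Add to $S$ every node on whose block $u$ differs from $x$, and add to $S'$ every node on whose block $u$ differs from $x'$.

The $b$ nodes that were outside $S\cup S'$ own at least $n$ points, and $\delta$ is nonzero at one of them. So $b$ decreases in each round, and the procedure returns within $p+1$ rounds. Every level used satisfies $k\le h$, so all the matrices have polynomial size.
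\end{proof}

\subsection{Inexact Data}
Attack-free sensors may be noisy, and consensus delivers the sum only approximately. The following bound covers both effects and does not depend on the size of the attack.

\begin{theorem}
\label{thm:stable}
There is a constant $\beta=\beta(n,p,s)$ with the following property. Suppose that $\|z_i-x\|\le\epsilon$ for all but at most $s$ indices, that $\|z_i'-x'\|\le\epsilon$ for all but at most $s$ indices, and that $\|\Phi(z)-\Phi(z')\|\le\alpha$. Then
\[
\|x-x'\|\le\beta\Big(\epsilon+\alpha+\sqrt{\alpha(1+\|x\|)}\Big).
\]
\end{theorem}

\begin{proof}
Suppose not, and take a sequence of instances that violate the bound with $\beta=1,2,\dots$. We may assume that the exceptional sets $K$ and $K'$ are the same in all instances. Define $T$, $B$ and the level $k$ as in~\eqref{eq:sizes}.

In each instance, subtract $x$ from $x$, $x'$ and all the $z_i$ and $z_i'$. This leaves $\mu_M(u-u')$ unchanged. It changes $u^2-u'^2$ by $-2x(\tau)(u-u')$, and it changes the other two quadratic differences by similar combinations of $u-u'$ and $u_+-u_+'$. So the first $M-n$ moments of the three quadratic differences are now $O(\alpha(1+\|x\|))$. Next divide all vectors by $\|x-x'\|$ and pass to a subsequence. We arrive at instances with $x=0$, $x'=-\delta$ and $\|\delta\|=1$, in which:
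\begin{itemize}
\item $\delta\to\bar\delta\ne0$, $z_i\to0$ for $i\notin K$, and $z_i'\to-\bar\delta$ for $i\notin K'$;
\item $\mu_M(u-u')\to0$;
\item the first $M-n$ moments of $u^2-u'^2$, $uu_+-u'u_+'$ and $u_+^2-u_+'^2$ tend to $0$.
\end{itemize}
We use the following consequence of Lemma~\ref{lem:sign}. Suppose that $\mu_r(g)\to0$. If the distance from $g$ to $\Sigma_r$ is bounded, then $g$ is bounded. If this distance tends to zero, then $g\to0$.

The sequence $u^2-u'^2$ is bounded below on $J_i$ for $i\notin K'$ and bounded above on $J_i$ for $i\notin K$. Its distance to $\Sigma_{p+h}$ is therefore bounded, and so it is bounded. Hence $u$ and $u'$ are bounded outside $J_T$. Passing to a subsequence, $u-u'$ converges outside $J_T$ to some $\bar g$.

Since $x=0$, the sequence $w^2$ is a combination of $u^2$, $uu_+$ and $u_+^2$ with bounded polynomial coefficients of degree less than $2n$. The same holds for $w'^2$ with the same coefficients, so $\mu_{p+h}(w^2-w'^2)\to0$. Also, $w\to0$ on $J_i$ for $i\notin K$, and $w'\to0$ on $J_i$ for $i\notin K'$. So the distance from $w^2-w'^2$ to $\Sigma_{p+h}$ tends to zero, and $w^2-w'^2\to0$. It follows that both $w$ and $w'$ tend to zero outside $J_T$. Thus $\bar g$ satisfies~\eqref{eq:chain} for $\bar\delta$ and the set $X$ in~\eqref{eq:X}.

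These equations involve no point of $J_T$. By Lemma~\ref{lem:chain}, the sequence that equals $\bar g$ outside $J_T$ and $u-u'$ on $J_T$ lies in $\Sigma_M$. Its distance to $u-u'$ tends to zero, so $u-u'\to0$. But $u-u'\to\bar\delta$ on $J_B$. So $\bar\delta$ has at least $n$ roots, a contradiction.
\end{proof}

\subsection{Tracking the State}
The quadratic entries of $\Phi$ do not obey the linear recursion on which the tracker of~\cite{MT} relies. We therefore compress a single window and propagate the decoded state with the model.

\begin{corollary}
Let Assumptions~\ref{as:attack} and~\ref{as:obs} hold with $d\le n$, and let the communication graph be fixed, undirected and connected. Let $z_i=\mathcal{O}_i^{-1}Y_i[0]$, and let $m$ be the dimension of $\Phi$.
\begin{enumerate}
\item[(a)] After one vector in $\mathbb{R}^m$ has crossed each edge of a spanning tree in each direction, every node can compute $x[t]$ exactly for all $t$.
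\item[(b)] Suppose instead that an average consensus iteration gives each node a vector $W_i[t]\in\mathbb{R}^m$ with $\|W_i[t]-\Phi(z)\|=O(\lambda^t)$, where $0<\lambda<1$. If the spectral radius of $A$ is less than $\lambda^{-1/2}$, then every node can track $x[t]$ with exponentially decaying error.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), add the terms $\phi_i(z_i)$ toward a root and send the total back. Each node decodes $x[0]$ by Theorem~\ref{thm:decode} and outputs $A^tx[0]$.

For (b), node $i$ picks a state $\hat x$ and a tuple $\hat z$ consistent with it such that $\|W_i[t]-\Phi(\hat z)\|$ is within $\lambda^t$ of its infimum over all such pairs. The true pair is a competitor, so $\|\Phi(\hat z)-\Phi(z)\|=O(\lambda^t)$. Theorem~\ref{thm:stable} gives $\|\hat x-x[0]\|=O(\lambda^{t/2})$. The output $A^t\hat x$ therefore has error $O(\|A^t\|\lambda^{t/2})$.
\end{proof}

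We do not claim that the minimization in (b) can be done in polynomial time.

\section{Concluding Remarks}
\label{sec:end}
We studied the dimension of the sum on which a network must agree in order to reconstruct the state under sensor attacks. For systems observable from each sensor and $s\le n$, the optimum over regular compressions has order $n\log(2+s/d)$, and polynomials of degree at most two attain it. With the least possible number of sensors, linear maps cannot compress at all.

Two questions remain open. The first is the exact order when $s$ grows faster than $n$ but more slowly than every $n^{1+\gamma}$. The second is the optimal dimension when the sensors observe different proper parts of the state. Our construction does not cover that case, because it needs every node to be able to evaluate the state polynomial on its own block.

\end{document}
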